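# Untwisting the Kroneckers: A Short Proof of Fast Additive Kernel Products on Incomplete Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Højlund, Lykke-Møller, Moss and Christiansen showed that an additive kernel matrix on an incomplete grid can be multiplied exactly with a vector in $\mathcal O(n\alpha\widehat N)$ operations. Here $\widehat N$ is the size of the grid, $\alpha$ is its cut level and $n$ is the number of points per dimension. We give a short, self-contained proof. A change of basis in each dimension turns the whole sum of interaction terms into one diagonal matrix. A single elementary lemma then applies the change of basis and computes the diagonal. The constant in the resulting bound is absolute, and the cost of the length scale derivatives falls from $\mathcal O(n\alpha^2\widehat N)$ to $\mathcal O(n\alpha\widehat N)$.

## 1 INTRODUCTION

Gaussian process regression (GPR) on large datasets often relies on iterative solvers, whose cost is governed by the kernel matrix-vector product (MVP). A Cartesian grid makes this product cheap, but its size is exponential in the dimension $D$.

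Højlund et al. [1] avoid this growth by keeping only the $\widehat N$ grid points that differ from a reference point in at most $\alpha$ coordinates. Their main result is that an additive kernel of order at most $\alpha$ then has an exact MVP of cost $\mathcal O(n\alpha\widehat N)$. This is the basis of their method, CUTS-GPR.

Their proof splits the kernel matrix into three factors, using theorems of Holzmüller and Pflüger [2] on restricted triangular matrices. It specializes that framework to four kinds of subtensor contraction and analyzes each factor separately [1, Appendices D–F]. The hard part is the middle factor, which is still a sum of $\mathcal O(D^\alpha)$ overlapping Kronecker products.

In this paper we choose the basis so that the middle factor is diagonal. Our contributions are as follows:

(i) We prove the $\mathcal O(n\alpha\widehat N)$ bound from one lemma and Gaussian elimination (Lemma 3.2, Theorems 4.1 and 5.1). The theorems of [2], the classification of contractions and the analysis of overlapping terms are no longer needed.

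(ii) The cost per product holds with an absolute constant for every hierarchical family of cuts, with unequal grid sizes and a separate variance for each term. The count in [1] is a leading-order estimate for the family of all cuts up to order $\alpha$.

(iii) All length scale derivatives of a bilinear form together cost $\mathcal O(n\alpha\widehat N)$, a factor $\alpha$ below the bound in [1] (Corollary 5.2).

### 1.1 Related Work

The only earlier proof of the MVP bound that we know is in [1]. We take from it the setting, the matrices $\mathbf U^{(m)}$ and $\mathbf M^{(m)}$ of Section 4, and the idea of sharing transformed vectors between derivatives. Lemma 3.2 extends its observation that $\mathbf U^{(m)}$ needs to be applied only on cuts containing dimension $m$.

Diagonalizing a sum of Kronecker products one dimension at a time is a classical idea of Lynch, Rice and Thomas [3]. Ishida et al. [4] do this for additive kernels on complete grids, using centered base kernels and orthogonal eigenvectors. We use a non-orthogonal basis, which needs no centering, and show that the diagonal form survives restriction to an incomplete grid.

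Lemma 3.2 is a form of Yates's algorithm [5]. Restrictions of that algorithm to downward closed sets, often combined with triangular factorizations, are known for Möbius inversion [6], polynomial evaluation and interpolation [7–9] and sparse grids [2]. No result of [1–9] is assumed below.

## 2 BACKGROUND

### 2.1 Gaussian Process Regression

Let $\widehat{\mathbf K}$ be the kernel matrix of the training inputs. Iterative GPR [10] solves linear systems with $\widehat{\mathbf K}+\sigma^2\mathbf I$ by means of products $\widehat{\mathbf K}\mathbf v$. It estimates the gradient of the marginal likelihood from bilinear forms $\mathbf u^{\mathsf T}(\partial\widehat{\mathbf K}/\partial\theta)\mathbf v$. As in [1], we measure both tasks in arithmetic operations. The implied constants in our results are absolute.

### 2.2 Complete Grids

Dimensions are called *modes*. Mode $m$ has $n_m\ge2$ grid points, and $n=\max_m n_m$. The complete grid is indexed by

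$$\mathcal I=\prod_{m=1}^D\{0,1,\dots,n_m-1\}.$$

Standard basis vectors are written $\mathbf e_0,\mathbf e_1,\dots$, and $\mathbf 1$ is the all-ones vector.

An *$m$-line* $L$ consists of the $n_m$ points obtained by varying $i_m$ with all other indices fixed. We write $\mathbf v_L$ for the entries of $\mathbf v$ on $L$. Since

$$\bigotimes_m\mathbf A^{(m)}=\prod_m\big(\mathbf I\otimes\cdots\otimes\mathbf A^{(m)}\otimes\cdots\otimes\mathbf I\big),$$

a Kronecker product of square matrices can be applied by Yates's algorithm:

$$\text{for } m=1,\dots,D\text{ and each } m\text{-line } L:\qquad \mathbf v_L\leftarrow\mathbf A^{(m)}\mathbf v_L. \tag{1}$$

### 2.3 Additive Kernels

Let $\mathbf K^{(m)}$ be the $n_m\times n_m$ matrix of the base kernel in mode $m$. For a family $\mathcal M$ of sets of modes, the additive kernel [4, 11, 12] has the complete-grid matrix

$$\mathbf K=\sum_{S\in\mathcal M}\sigma_S^2\bigotimes_{m=1}^D\begin{cases}\mathbf K^{(m)},&m\in S,\\ \mathbf 1\mathbf 1^{\mathsf T},&m\notin S.\end{cases} \tag{2}$$

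Each $\mathbf K^{(m)}$ is a covariance matrix and hence positive semidefinite (PSD). It may be singular, as the centered base matrices in [1] are.

We use one textbook fact. Every PSD matrix $\mathbf M$ of size at most $n$ can be written, in $\mathcal O(n^3)$ operations, as

$$\mathbf M=\mathbf T\operatorname{diag}(\mathbf d)\,\mathbf T^{\mathsf T},\qquad \mathbf T\text{ unit upper triangular}. \tag{3}$$

This is symmetric Gaussian elimination, started from the last index. Schur complements remain PSD, so a zero pivot has a zero row and column and is skipped.

## 3 INCOMPLETE GRIDS

The *support* of $\mathbf i\in\mathcal I$ is $\operatorname{supp}\mathbf i=\{m:i_m\ne0\}$.

**Definition 3.1.** Let $\mathcal M$ be closed under taking subsets, with *cut level* $\alpha=\max_{S\in\mathcal M}|S|\ge1$. Its *incomplete grid* is

$$\widehat{\mathcal I}=\{\mathbf i\in\mathcal I:\operatorname{supp}\mathbf i\in\mathcal M\},\qquad \widehat N=|\widehat{\mathcal I}|.$$

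The grid is *simple* if every $n_m=n$ and $\mathcal M$ consists of all sets of size at most $\alpha$.

From now on the same family $\mathcal M$ defines the grid and the kernel. Variances may vanish, so this covers every kernel whose terms are among the cuts of the grid, as assumed in [1].

Let $\boldsymbol\Gamma$ be the matrix that extends a vector on $\widehat{\mathcal I}$ by zeros, so that $\boldsymbol\Gamma^{\mathsf T}\boldsymbol\Gamma=\mathbf I$. Hats denote restriction: $\widehat{\mathbf v}=\boldsymbol\Gamma^{\mathsf T}\mathbf v$ and $\widehat{\mathbf A}=\boldsymbol\Gamma^{\mathsf T}\mathbf A\boldsymbol\Gamma$.

Call a line *full* if it is contained in $\widehat{\mathcal I}$. A *sweep* is algorithm (1) run on the full lines only.

**Lemma 3.2.** *Let $\mathbf A=\bigotimes_m\mathbf A^{(m)}$, where $\mathbf A^{(m)}\mathbf e_0=\mathbf e_0$ for every $m$. Then:*

*(i) $\mathbf A$ preserves the space of vectors that vanish outside $\widehat{\mathcal I}$, that is, $\mathbf A\boldsymbol\Gamma=\boldsymbol\Gamma\widehat{\mathbf A}$.*

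*(ii) Both $\widehat{\mathbf A}$ and $\widehat{\mathbf A}^{\mathsf T}$ can be applied in $\mathcal O(n\alpha\widehat N)$ operations, using only entries in $\widehat{\mathcal I}$.*

*Proof.* If an $m$-line contains a point $\mathbf i\in\widehat{\mathcal I}$ with $i_m\neq0$, then it is full, because all its points have support inside $\operatorname{supp}\mathbf i$.

Now run (1) on a vector that vanishes outside $\widehat{\mathcal I}$. On a line that is not full, $\mathbf v_L$ is a multiple of $\mathbf e_0$, so the update does nothing. On a full line, the update changes only entries in $\widehat{\mathcal I}$. The vector therefore vanishes outside $\widehat{\mathcal I}$ throughout. This proves (i) and shows that a sweep applies $\widehat{\mathbf A}$. The transposed updates in reverse order apply $\widehat{\mathbf A}^{\mathsf T}$.

An update on an $m$-line takes at most $2n_m^2$ operations, and $n_m^2\le2n(n_m-1)$. A full $m$-line has $n_m-1$ points with $m$ in their support. Counting the pairs $(\mathbf i,m)$ with $m\in\operatorname{supp}\mathbf i$ therefore gives

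$$\sum_{L\text{ full}}|L|^2\le2n\sum_{\mathbf i\in\widehat{\mathcal I}}|\operatorname{supp}\mathbf i|\le2n\alpha\widehat N, \tag{4}$$

which proves (ii). ∎

No search is needed to find the full lines. Store one array for each support $S\in\mathcal M$. A full $m$-line is a fibre along mode $m$ of an array with $m\in S$, together with one entry of the array for $S\setminus\{m\}$. A fixed list of the pairs $(S,m)$, grouped by $m$, thus drives every sweep.

## 4 DIAGONALIZING ADDITIVE KERNELS ON INCOMPLETE GRIDS

In each mode, only two matrices occur in (2), namely $\mathbf K^{(m)}$ and $\mathbf 1\mathbf 1^{\mathsf T}$. We make both diagonal at once.

Let $\mathbf U^{(m)}$ be the identity matrix with its top row replaced by ones. Apply (3) to the PSD matrix

$$\mathbf M^{(m)}=(\mathbf U^{(m)})^{-\mathsf T}\mathbf K^{(m)}(\mathbf U^{(m)})^{-1}$$

to obtain $\mathbf T^{(m)}$ and $\mathbf d^{(m)}$. The matrix $\mathbf B^{(m)}=(\mathbf U^{(m)})^{\mathsf T}\mathbf T^{(m)}$ satisfies $\mathbf B^{(m)}\mathbf e_0=(\mathbf U^{(m)})^{\mathsf T}\mathbf e_0=\mathbf 1$. Hence

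$$\begin{aligned}\mathbf K^{(m)}&=\mathbf B^{(m)}\operatorname{diag}(\mathbf d^{(m)})\,(\mathbf B^{(m)})^{\mathsf T},\\ \mathbf 1\mathbf 1^{\mathsf T}&=\mathbf B^{(m)}\operatorname{diag}(\mathbf e_0)\,(\mathbf B^{(m)})^{\mathsf T}.\end{aligned} \tag{5}$$

Record the two diagonals as columns of the square matrix

$$\mathbf W^{(m)}=[\,\mathbf e_0,\ \mathbf d^{(m)},\ \mathbf 0,\dots,\mathbf 0\,].$$

Write $\mathbf U,\mathbf T,\mathbf B,\mathbf W$ for the Kronecker products over all modes. Finally, let $\boldsymbol\chi_S\in\{0,1\}^D$ be the grid point with ones exactly on $S$, and collect the variances in the vector $\mathbf s=\sum_{S\in\mathcal M}\sigma_S^2\,\mathbf e_{\boldsymbol\chi_S}$.

**Theorem 4.1.** *The kernel matrix on the incomplete grid is*

$$\widehat{\mathbf K}=\widehat{\mathbf B}\operatorname{diag}(\widehat{\boldsymbol\lambda})\,\widehat{\mathbf B}^{\mathsf T},\qquad\text{where}\quad \widehat{\mathbf B}=\widehat{\mathbf U}^{\mathsf T}\widehat{\mathbf T},\quad \widehat{\boldsymbol\lambda}=\widehat{\mathbf W}\,\widehat{\mathbf s}. \tag{6}$$

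*Proof.* By (5), the Kronecker product indexed by $S$ in (2) equals $\mathbf B\operatorname{diag}(\mathbf W\mathbf e_{\boldsymbol\chi_S})\,\mathbf B^{\mathsf T}$. Summing with the weights $\sigma_S^2$ gives

$$\mathbf K=\mathbf B\operatorname{diag}(\boldsymbol\lambda)\,\mathbf B^{\mathsf T},\qquad \boldsymbol\lambda=\mathbf W\mathbf s.$$

The matrices $\mathbf U^{(m)}$, $\mathbf T^{(m)}$ and $\mathbf W^{(m)}$ all fix $\mathbf e_0$, so Lemma 3.2 applies to $\mathbf U$, $\mathbf T$ and $\mathbf W$. Since $\mathbf s$ vanishes outside $\widehat{\mathcal I}$, so does $\boldsymbol\lambda$, and $\widehat{\boldsymbol\lambda}=\widehat{\mathbf W}\widehat{\mathbf s}$. Thus $\operatorname{diag}(\boldsymbol\lambda)=\boldsymbol\Gamma\operatorname{diag}(\widehat{\boldsymbol\lambda})\boldsymbol\Gamma^{\mathsf T}$, which gives the formula for $\widehat{\mathbf K}$. Lastly,

$$\widehat{\mathbf B}=(\mathbf U\boldsymbol\Gamma)^{\mathsf T}(\mathbf T\boldsymbol\Gamma)=(\boldsymbol\Gamma\widehat{\mathbf U})^{\mathsf T}(\boldsymbol\Gamma\widehat{\mathbf T})=\widehat{\mathbf U}^{\mathsf T}\widehat{\mathbf T}.\qquad∎$$

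**Example 4.2.** Take the simple grid with $D=3$ and $n=\alpha=2$, with all variances equal to one. In each mode, let

$$\mathbf K^{(m)}=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad\text{so that}\quad \mathbf B^{(m)}=\begin{bmatrix}1&-1/2\\1&1/2\end{bmatrix},\quad \mathbf d^{(m)}=\begin{bmatrix}3/2\\2\end{bmatrix}.$$

The entries of $\boldsymbol\lambda$ are $49/4$, $8$, $4$ and $0$ for supports of size $0,1,2,3$. The zero falls on $(1,1,1)$, the one point missing from the grid. Both (2) and (6) give the kernel values $19,14,10,7$ for points that differ in $0,1,2,3$ coordinates.

## 5 LOW-SCALING ALGORITHMS

### 5.1 Matrix-Vector Products

The main result of [1] can now be read off from (6).

**Theorem 5.1.** *On any incomplete grid, after a set-up of $\mathcal O(Dn^3+n\alpha\widehat N)$ operations, each product $\widehat{\mathbf K}\mathbf v$ can be computed exactly in $\mathcal O(n\alpha\widehat N)$ operations, using only entries in $\widehat{\mathcal I}$. On a simple grid, $\mathcal O(n\alpha\widehat N)$ operations suffice with the set-up included.*

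*Proof.* The set-up consists of $D$ factorizations (3) and one sweep for $\widehat{\boldsymbol\lambda}$. Each product

$$\widehat{\mathbf K}\mathbf v=\widehat{\mathbf U}^{\mathsf T}\,\widehat{\mathbf T}\,\operatorname{diag}(\widehat{\boldsymbol\lambda})\,\widehat{\mathbf T}^{\mathsf T}\,\widehat{\mathbf U}\,\mathbf v$$

takes four applications of Lemma 3.2(ii) and $\widehat N$ multiplications.

On a simple grid with $\alpha\ge2$, we have $\widehat N\ge\binom D2(n-1)^2\ge Dn^2/8$, so the term $Dn^3$ is absorbed.

For $\alpha=1$, omit the factorizations. Since $\mathbf 1=(\mathbf U^{(m)})^{\mathsf T}\mathbf e_0$, equation (2) and Lemma 3.2(i) give $\widehat{\mathbf K}=\widehat{\mathbf U}^{\mathsf T}\widehat{\mathbf M}\widehat{\mathbf U}$. Here $\widehat{\mathbf M}$ is the sum of the scalar $\sigma_\varnothing^2$ at the origin and the blocks $\sigma_{\{m\}}^2\mathbf M^{(m)}$ on the $D$ lines through the origin. Forming and applying these blocks costs $\mathcal O(Dn^2)=\mathcal O(n\widehat N)$. ∎

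A simple grid has $\widehat N=\sum_{k\le\alpha}\binom Dk(n-1)^k$ points. For fixed $n$ and $\alpha$, the cost therefore grows like $D^\alpha$.

### 5.2 The Gradient Terms

The same basis serves for hyperparameter optimization. Suppose that $\mathbf K^{(m)}$ depends on a length scale $\ell^{(m)}$, and that its derivative is given.

**Corollary 5.2.** *For any $\mathbf u,\mathbf v\in\mathbb R^{\widehat N}$, the derivatives of $\mathbf u^{\mathsf T}\widehat{\mathbf K}\mathbf v$ with respect to all length scales and all variances can be computed together within the bounds of Theorem 5.1.*

*Proof.* Compute $\mathbf p=\widehat{\mathbf B}^{\mathsf T}\mathbf u$ and $\mathbf q=\widehat{\mathbf B}^{\mathsf T}\mathbf v$. By (6), $\mathbf u^{\mathsf T}\widehat{\mathbf K}\mathbf v=(\mathbf p\circ\mathbf q)^{\mathsf T}\widehat{\mathbf W}\widehat{\mathbf s}$, where $\circ$ is the entrywise product. The variance derivatives are therefore entries of $\widehat{\mathbf W}^{\mathsf T}(\mathbf p\circ\mathbf q)$, which takes one transposed sweep.

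For the length scales, form during the set-up the matrices

$$\mathbf E^{(m)}=(\mathbf B^{(m)})^{-1}\,\frac{\partial\mathbf K^{(m)}}{\partial\ell^{(m)}}\,(\mathbf B^{(m)})^{-\mathsf T}.$$

Differentiate (2), which leaves only the terms with $m\in S$, and substitute (5) in all modes other than $m$. This gives $\partial\mathbf K/\partial\ell^{(m)}=\mathbf B\mathbf H_m\mathbf B^{\mathsf T}$, where $\mathbf H_m$ is block diagonal with a block $c_L\mathbf E^{(m)}$ on each $m$-line $L$. If $\mathbf j$ is the point of $L$ with $j_m=0$, then $c_L=\pi(\mathbf j)\,\mu(\operatorname{supp}\mathbf j\cup\{m\})$, where

$$\pi(\mathbf j)=\prod_{r\in\operatorname{supp}\mathbf j}d^{(r)}_{j_r},\qquad \mu(R)=\sum_{R\subseteq S\in\mathcal M}\sigma_S^2\prod_{r\in S\setminus R}d_0^{(r)}.$$

The sum defining $\mu(R)$ is empty for $R\notin\mathcal M$, so $c_L=0$ unless $L$ is full. Hence

$$\mathbf u^{\mathsf T}\frac{\partial\widehat{\mathbf K}}{\partial\ell^{(m)}}\mathbf v=\sum_{\text{full }m\text{-lines }L}c_L\;\mathbf p_L^{\mathsf T}\mathbf E^{(m)}\mathbf q_L. \tag{7}$$

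Tabulating $\pi$ on $\widehat{\mathcal I}$ takes at most $\alpha\widehat N$ multiplications. The value $\mu(R)$ is the entry of $\mathbf W\mathbf s$ at $\boldsymbol\chi_R$ when every $d_1^{(r)}$ is replaced by one, so a single sweep tabulates $\mu$. By (4), the sums (7) for all $m$ then cost $\mathcal O(n\alpha\widehat N)$ in total.

For $\alpha=1$, the cubic set-up is avoided as in Theorem 5.1. Each derivative is then a bilinear form in $\widehat{\mathbf U}\mathbf u$ and $\widehat{\mathbf U}\mathbf v$ on a single block of $\widehat{\mathbf M}$. ∎

## 6 CONCLUSIONS, LIMITATIONS AND EXTENSIONS

The fast MVP of CUTS-GPR follows from two facts. An additive kernel is diagonal in a suitable product basis, and Kronecker factors that fix $\mathbf e_0$ act only on the full lines of the grid.

Our results concern exact arithmetic, and we have not implemented the algorithm. The MVP of [1] does not factorize the base matrices. Ours does, and small pivots in (3) may require care in floating point. We have not revisited the preconditioning routines of [1].

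The diagonal form also settles the noiseless problem. Every update in the sweeps for $\mathbf U$ and $\mathbf T$ is unit triangular, so it has determinant one and can be undone at the same cost. Thus $\det\widehat{\mathbf K}=\prod_{\mathbf i\in\widehat{\mathcal I}}\lambda_{\mathbf i}$. When this is nonzero, $\widehat{\mathbf K}^{-1}\mathbf v$ costs $\mathcal O(n\alpha\widehat N)$ after the set-up. In general $\widehat{\mathbf B}$ is not orthogonal, so (6) does not give a direct solver for $\widehat{\mathbf K}+\sigma^2\mathbf I$.
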